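# A SHORT CONVERGENCE PROOF FOR A DERIVATIVE-FREE PROJECTION METHOD MODEL UNDER MINTY-TYPE CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We simplify the global convergence proof for Ou and Xu's projection method model for continuous equations with convex constraints. Consider an infinite run whose directions are bounded if its residuals stay away from zero. If one solution satisfies the Minty inequality, the residual norms have lower limit zero. If all solutions satisfy it, the iterates converge to a solution. The proof rests on the fact that the line search terminates uniformly, so that one lemma gives both well-definedness and convergence. Our hypotheses are those used in Ou and Xu's proofs. Their printed wording is weaker in two places, and two planar examples show that the theorem is false if either place is read literally.

## 1. Introduction

We are concerned with the constrained system

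$$F(x)=0,\qquad x\in X, \tag{1}$$

for a continuous mapping $F:\mathbb R^n\to\mathbb R^n$ and a nonempty closed convex set $X\subset\mathbb R^n$. We write $X^*$ for the set of solutions, $\|\cdot\|$ for the Euclidean norm, and $F_k$ for $F(x_k)$.

Derivative-free projection methods for (1) descend from the hyperplane technique of Solodov and Svaiter [11]; general frameworks are given in [4, 6, 9]. The model of Ou and Xu [9] admits any directions $d_k$ such that

$$F_k^Td_k\le -c\|F_k\|^2,\qquad \forall k, \tag{2}$$

with a constant $c>0$. Its stepsizes come from the backtracking rule of Amini and Kamandi [1]. We say that $\alpha>0$ is *acceptable* for a pair $(x,d)$ if

$$-F(x+\alpha d)^Td\ \ge\ \sigma\alpha\,\gamma(x+\alpha d)\,\|d\|^2,\qquad \gamma(z)=\frac{\|F(z)\|}{1+\|F(z)\|}. \tag{3}$$

The main result of [9], Theorem 3.3, asserts global convergence without monotonicity or Lipschitz continuity. Its proof is prepared by two lemmas and then referred to Yu et al. [13].

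The shortest earlier argument known to us that avoids Lipschitz continuity is written out, for closely related methods, in [6, Lemma 4.2 and Theorem 4.1] and [5, Lemma 9 and Theorem 1]. It starts from an inequality for the distance to a solution, supposes that $\|F_k\|\ge\varepsilon$, and takes five further steps:

1. Sum the inequality to obtain $\alpha_k\|d_k\|\to0$.
2. Deduce that $\alpha_k\to0$, so that backtracking eventually occurs at every iteration.
3. Write down the failed test for the last rejected stepsize.
4. Extract a subsequence along which both $x_k$ and $d_k$ converge.
5. Pass to the limit in the failed test and in (2), and compare the results.

Termination of the line search is proved by a separate limiting argument [9, Lemma 2.1].

We observe that the termination argument can replace these five steps. It applies to a bounded family of pairs $(x,d)$ as easily as to one pair. If the residuals stayed away from zero, a single trial stepsize would therefore be acceptable at every iteration. The squared distance to a solution would then fall by a fixed amount forever.

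The ingredients are classical. The distance inequality is due to Solodov and Svaiter [11], and we reprove it. Arguments based on uniformly acceptable steps, uniform continuity and uniform decrease are familiar from descent methods for minimization [2, 8, 10]. For projection methods with Lipschitz $F$, lower bounds on the stepsize are standard [5, 6, 7, 9]. What we contribute is the shorter arrangement of the proof for merely continuous $F$, together with a clarification of the hypotheses of [9].

Section 2 recalls the model and proves the line search lemma. Section 3 proves the convergence theorem. Section 4, which is not needed for the proof, shows why the hypotheses must be read as they are here. Section 5 concludes.

## 2. Description of method model

Let $P_X$ be the Euclidean projection onto $X$. We need only the standard inequality

$$\|P_X[y]-x\|\le\|y-x\|,\qquad \forall y\in\mathbb R^n,\ x\in X. \tag{4}$$

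**Algorithm Model (AM)** [9]

**Step 0.** Choose $x_0\in X$, $\sigma,\rho\in(0,1)$ and $\tau>0$. Put $k=0$.

**Step 1.** If $F_k=0$, terminate.

**Step 2.** Select any $d_k$ for which (2) holds.

**Step 3.** Let $\alpha_k$ be the largest of the trial stepsizes $\tau,\tau\rho,\tau\rho^2,\dots$ that is acceptable for $(x_k,d_k)$. Put $z_k=x_k+\alpha_kd_k$.

**Step 4.** If $F(z_k)=0$, terminate. Otherwise put

$$u_k=\frac{F(z_k)}{\|F(z_k)\|},\qquad t_k=u_k^T(x_k-z_k),\qquad x_{k+1}=P_X[x_k-t_ku_k].$$

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 2.1.** The vector $t_ku_k$ is denoted by $\xi_kF(z_k)$ in [9]. Multiplying the accepted test (3) by $\alpha_k/\|F(z_k)\|$ puts it in the form

$$t_k\ \ge\ \frac{\sigma\alpha_k^2\|d_k\|^2}{1+\|F(z_k)\|}. \tag{5}$$

**Lemma 2.1.** *Let $\eta>0$, and let $S$ be a bounded set of pairs $(x,d)$ with $F(x)^Td\le-\eta$. Then one trial stepsize $a=\tau\rho^i$ is acceptable for all pairs in $S$.*

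*Proof.* Let $D$ bound $\|d\|$ on $S$. The points $x+\alpha d$, with $(x,d)\in S$ and $0\le\alpha\le\tau$, lie in a closed ball, on which $F$ is uniformly continuous. Hence a sufficiently small $a=\tau\rho^i$ satisfies

$$D\|F(x+ad)-F(x)\|+\sigma aD^2\le\eta,\qquad\forall (x,d)\in S.$$

For every such pair,

$$-F(x+ad)^Td\ \ge\ \eta-D\|F(x+ad)-F(x)\|\ \ge\ \sigma aD^2 .$$

Since $\gamma\le1$, this implies (3). $\square$

Taking $S=\{(x_k,d_k)\}$ and $\eta=c\|F_k\|^2$ shows that Step 3 is well defined.

## 3. Global convergence analysis

As in [9], we consider a run that does not terminate, so that $F_k\neq0$ and $F(z_k)\ne0$ for all $k$. The assumptions are as follows.

**A1.** Some $x^*\in X^*$ satisfies the Minty inequality

$$F(x)^T(x-x^*)\ge0,\qquad\forall x\in\mathbb R^n. \tag{6}$$

**A1′.** The set $X^*$ is nonempty, and every $x^*\in X^*$ satisfies (6).

**A2.** If $\inf_k\|F_k\|>0$, then $\{d_k\}$ is bounded.

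Conditions of type (6) were used for projection methods in [12, 14]. Assumption A1′ holds if (1) is solvable and $F$ is monotone or pseudomonotone. It coincides with A1 when the solution is unique.

**Remark 3.1.** These are the hypotheses that the proofs in [9] use, but the wording there differs in two places.

- Only A1 is printed. However, [9, Lemma 3.1] takes an arbitrary $x^*\in X^*$ and applies (6) to it, which is A1′.
- The printed A2 requires bounded directions when $F_k$ tends to a nonzero vector. However, [9, Lemma 3.2] applies it knowing only that $\|F_k\|\ge\varepsilon$, which is A2 above.

Section 4 shows that neither discrepancy can be removed by a better proof.

**Lemma 3.1.** *If $x^*\in X^*$ satisfies (6), then*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-t_k^2,\qquad\forall k. \tag{7}$$

*Proof.* Inequality (6) at $z_k$ gives $u_k^T(x_k-x^*)\ge t_k$, and $t_k\ge0$ by (5). Therefore, by (4),

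$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2t_ku_k^T(x_k-x^*)+t_k^2\le\|x_k-x^*\|^2-t_k^2.\qquad\square$$

**Theorem 3.2.** *Let $\{x_k\}$ be an infinite sequence generated by AM, and let A1 and A2 hold. Then*

$$\liminf_{k\to\infty}\|F_k\|=0, \tag{8}$$

*and $\{x_k\}$ has a cluster point $\bar x\in X^*$. If $\bar x$ satisfies (6), in particular if A1′ holds, then the whole sequence converges to $\bar x$.*

*Proof.* By A1 and (7), $\{x_k\}$ is bounded. Suppose that (8) fails. Since no $F_k$ vanishes, there is $\varepsilon>0$ with $\|F_k\|\ge\varepsilon$ for all $k$. By A2, $\{d_k\}$ is bounded, so $\|F\|$ has a common bound $M$ on the segments $[x_k,x_k+\tau d_k]$. By (2) and the Cauchy–Schwarz inequality,

$$F_k^Td_k\le-c\varepsilon^2,\qquad \|d_k\|\ge c\varepsilon .$$

Apply Lemma 2.1 to the set of all pairs $(x_k,d_k)$. It gives a trial stepsize $a$ that is acceptable at every iteration, so $\alpha_k\ge a$. Then (5) yields

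$$t_k\ \ge\ \frac{\sigma(ac\varepsilon)^2}{1+M},\qquad\forall k.$$

By (7), the nonnegative quantity $\|x_k-x^*\|^2$ falls by at least a fixed positive amount at every iteration. This is impossible, so (8) holds.

Since $\{x_k\}$ is a bounded sequence in the closed set $X$ and $F$ is continuous, (8) gives a cluster point $\bar x\in X^*$. If $\bar x$ satisfies (6), then $\|x_k-\bar x\|$ is nonincreasing by (7). It has a subsequence tending to zero, so it tends to zero. $\square$

**Remark 3.2.** The proof also covers the other line searches listed in [9, Section 1], in which $\gamma(z)$ is replaced by one of

$$1,\qquad \|F(z)\|,\qquad \lambda_k+(1-\lambda_k)\|F(z)\|\quad(0<\lambda_k\le1),\qquad \frac{\|F(z)\|}{\|F_k\|}.$$

These weights are nonnegative, so $t_k\ge0$ and Lemma 3.1 is unchanged. When $\varepsilon\le\|F_k\|\le M$ and $\|F(z)\|\le M$, each weight lies between $\|F(z)\|/(1+M)$ and $\Gamma=\max\{1,M,M/\varepsilon\}$. The upper bound gives the common acceptable stepsize, on writing $\sigma\Gamma$ for $\sigma$ in the proof of Lemma 2.1. The lower bound gives $t_k\ge\sigma\alpha_k^2\|d_k\|^2/(1+M)$, which is all that the theorem needs from (5).

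## 4. Analysis of the assumptions

We now justify Remark 3.1. In both examples $X=\mathbb R^2$, $\tau=c=1$, $\sigma=\rho=\frac12$, and

$$F(x)=\varphi(x)Jx,$$

where $\varphi$ is a scalar function and $J$ is the counterclockwise rotation by $\pi/2$. Since $F(x)^Tx=0$, A1 holds with $x^*=0$.

If $F(z_k)\neq0$, the line through $z_k$ orthogonal to $F(z_k)$ is $\mathbb Rz_k$, and Step 4 projects $x_k$ onto it. Suppose that $z_k=px_k-qJx_k$ with $p,q>0$. The iterate then turns clockwise through an angle $\theta_k\in(0,\pi/2)$, with

$$\tan\theta_k=\frac qp,\qquad \|x_{k+1}\|^2=\frac{\|x_k\|^2}{1+\tan^2\theta_k}. \tag{9}$$

If $\theta_k\to0$, $\sum_k\theta_k=\infty$ and $\|x_k\|\to r>0$, then every point of the circle of radius $r$ is a cluster point.

The first example uses essentially the same field as Brito, Lara and Yuan [3, Examples 4.15 and 4.16]. They use $(\|x\|-1)Jx$ to show the corresponding failure for the proximal point algorithm.

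**Example 4.1** (A1 and bounded directions do not imply convergence). Let

$$\varphi(x)=\|x\|^2-1,\qquad d_k=-F_k,\qquad \|x_0\|^2=\tfrac32 .$$

Put $s_k=\varphi(x_k)$, and assume inductively that $0<s_k\le\frac12$. The first trial point $z=x_k-s_kJx_k$ satisfies $\varphi(z)\ge s_k$ and $z^Tx_k=\|x_k\|^2$. Hence

$$-F(z)^Td_k=\varphi(z)s_k\|x_k\|^2\ge\|d_k\|^2 .$$

Thus $\alpha_k=1$, $F(z_k)\ne0$ and $\tan\theta_k=s_k$. By (9),

$$s_{k+1}=\frac{s_k(1-s_k)}{1+s_k^2}\in(0,s_k),\qquad \frac1{s_{k+1}}-\frac1{s_k}=\frac{1+s_k}{1-s_k}\in[1,3].$$

This closes the induction and gives

$$\frac1{3k+2}\le s_k\le\frac1{k+2}.$$

Consequently $d_k\to0$, so A2 holds in either wording. But $\|x_k\|\to1$, $\theta_k\to0$ and $\sum_k\theta_k=\infty$. The iterates cluster at every point of the unit circle and do not converge.

**Example 4.2** (The literal wording of A2 does not imply (8)). Let $\varphi\equiv1$. Then $F$ is linear and monotone, $X^*=\{0\}$, and A1′ holds. Take

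$$\|x_0\|=2,\qquad N_k=k+17,\qquad d_k=\sqrt{N_k-1}\,x_k-Jx_k .$$

We have $\|d_k\|^2=N_k\|x_k\|^2$ and $-F(x_k+\alpha d_k)^Td_k=\|x_k\|^2$ for every $\alpha\ge0$. So (2) holds, and for $x_k\ne0$ the test (3) reads

$$\alpha\,\gamma(x_k+\alpha d_k)\,N_k\le2.$$

Assume inductively that $\|x_j\|\ge1$ for all $j\le k$. At each such iteration the trial points have norm at least $1$, so $\frac12\le\gamma<1$. The test therefore succeeds for $\alpha\le2/N_j$ and fails for $\alpha>4/N_j$. It follows that $1/N_j<\alpha_j\le4/N_j$. Since $\alpha_j\sqrt{N_j-1}\le1$, we obtain

$$\frac1{2N_j}\ \le\ \tan\theta_j=\frac{\alpha_j}{1+\alpha_j\sqrt{N_j-1}}\ \le\ \frac4{N_j}.$$

By (9),

$$\|x_{k+1}\|^2\ge4\exp\Big(-16\sum_{N\ge17}N^{-2}\Big)\ge4e^{-1}>1,$$

which closes the induction.

Thus $\|F_k\|=\|x_k\|$ decreases to a limit $r\ge1$, and (8) fails. Moreover $\theta_k\to0$ and $\sum_k\theta_k=\infty$, so $F_k=Jx_k$ has no limit. The requirement that $\{d_k\}$ be bounded when $F_k$ tends to a nonzero vector is therefore satisfied vacuously.

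## 5. Concluding remarks

Under A1′ and A2, the convergence of an infinite run of AM follows from the distance inequality and the uniform termination of the line search. No rejected stepsize or limiting direction has to be examined. The weaker assumption A1, together with A2, still gives (8) and a cluster point that solves (1), but it does not give convergence of the whole sequence. The convergence rates in [9, Section 4] rest on further assumptions and are not treated here.
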